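# THE TOTAL VARIATION OF UNDISCOUNTED VALUE ITERATION IN FINITE STATE MARKOV DECISION PROBLEMS

Claude

*Autonomous unpublished manuscript*

We study the undiscounted value iterates $v(n)$ of Markov Decision Problems with $N$ states, arbitrary action sets and rewards bounded above. The chain structure is unrestricted, and the optimality equations need not be solvable. We show that the second differences of $v(n)$ at lag $J$ are absolutely summable, for every such problem and every final reward vector, if and only if $J$ is a multiple of $D$, the least common multiple of $1,\dots,N$ and of the products $rs$ with $r+s\le N$. At lag $D$ the sum is at most the span of $v(1)-v(0)$ times a constant that depends only on $N$. Let $g^*$ be the maximal gain rate vector. Whenever $v(n)-ng^*$ is bounded, as it is for finite action sets, it converges along each residue class modulo $D$, and its total variation there is at most its diameter times a constant that depends only on $N$.

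## 1. Introduction

Undiscounted value iteration on the state space $\Omega=\{1,\dots,N\}$ starts from a final reward vector $v(0)$ and computes

$$v(n+1)=Qv(n),\qquad Qx_i=\sup_{k\in K(i)}\Big\{q_i^k+\sum_{j=1}^N P_{ij}^kx_j\Big\}.\tag{1.1}$$

Here $q_i^k$ and $P_{ij}^k$ are the reward and the transition probabilities of action $k$ in state $i$. Throughout, the $K(i)$ are arbitrary nonempty sets, and our only assumption is that the rewards are bounded above. The maximal gain rate vector is $g^*=\lim v(n)/n$.

For finite action sets, Brown [3] proved that $v(n)-ng^*$ is bounded. Completing work of Lanery [5], Schweitzer and Federgruen [11, theorem 5.4] found an integer $d^*$, determined by the maximal gain policies, such that

$$\lim_{n\to\infty}\,[v(nJ+r)-(nJ+r)g^*]\tag{1.2}$$

exists for every $v(0)$ exactly when $d^*$ divides $J$. They later showed that the convergence is geometric, at a rate that depends on the data [12]. Akian and Gaubert [1] obtained asymptotic periodicity for arbitrary action sets, provided that $Qh-h$ is a constant vector for some $h$. Nonasymptotic multichain bounds are known for averaged or anchored modifications of (1.1): see Lee and Ryu [6] and Zurek and Chen [15] for finite action sets, and Wang and Atia [14] for robust problems with solvable optimality equations.

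With infinitely many actions those equations may have no solution, and $v(n)-ng^*$ may be unbounded (cf. Bather [2] and Schweitzer [10]). We ask for a form of asymptotic periodicity that

(a) holds in every problem, including those in which (1.2) fails for all $J$;

(b) bounds the total fluctuation of the iterates without reference to mixing times, gaps between gain rates, or the number of actions.

Define, with $r$ and $s$ ranging over the positive integers,

$$\ell=\operatorname{l.c.m.}\{1,\dots,N\},\qquad D=\operatorname{l.c.m.}\big(\{\ell\}\cup\{rs\mid r+s\le N\}\big).\tag{1.3}$$

We prove that there is a constant $C$, depending only on $N$, such that for every problem and every $v(0)$

$$\sum_{n=0}^\infty\|v(n+2D)-2v(n+D)+v(n)\|\le C\operatorname{sp}(v(1)-v(0)),\tag{1.4}$$

$$\sum_{n=0}^\infty\|v(n+D)-v(n)-Dg^*\|\le C\sup_{n\ge0}\|v(n)-v(0)-ng^*\|.\tag{1.5}$$

Here $\|\cdot\|$ is the maximum norm and $\operatorname{sp}$ is the span. By (1.4), the gain estimates $[v(n+D)-v(n)]/D$ have uniformly bounded variation along each residue class modulo $D$.

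Our main result is that the lag in (1.4) is exact. *The series with $J$ in place of $D$ converges for all $N$-state problems and all $v(0)$ if and only if $D$ divides $J$.* The same condition is necessary for a uniform bound over problems with finite action sets. The products $rs$ play no role in (1.2). They appear because a cycle of length $r$ can steer a cycle of length $s$, producing an oscillation of period $rs$ that dies out too slowly to be summable.

Inequality (1.5) strengthens the convergence assertion of [11] to absolute convergence at lag $D$, with a uniform constant. It also extends the criterion for (1.2) to arbitrary action sets, where boundedness of $v(n)-ng^*$ is the only additional condition. To our knowledge, the uniform bounds (1.4) and (1.5) have not appeared even for finite multichain problems.

We do not compute $C$. The integer $D$ is exact for the class of all $N$-state problems, and an individual problem may admit a smaller lag. We do not claim that $D$ is the least lag for (1.5).

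Notation and two lemmas occupy §2. In §3 we determine the periods that can persist while $v(n)$ stays near a linear function of $n$. Suitable linear functions are constructed in §4. The results above are proved in §5.

## 2. Notation and preliminaries

For $x\in\mathbb R^N$, let $\max x$ and $\min x$ be its extreme components, and let $\operatorname{sp}(x)=\max x-\min x$. Scalars are identified with constant vectors. All intervals of time consist of integers. Unless stated otherwise, $C$ denotes a positive constant that depends only on $N$ and may change from line to line.

The operator $Q$ is convex and monotone, and $Q(x+c)=Qx+c$ for scalars $c$. It is therefore nonexpansive, and (cf. Odoni [9])

$$\min(v(1)-v(0))\le v(n+1)-v(n)\le\max(v(1)-v(0)).\tag{2.1}$$

Call a sequence $u(0),u(1),\dots$ in $\mathbb R^N$ *supported* if there are stochastic matrices $P_n$ such that

$$u(m+1)-u(n+1)\ge P_n\,(u(m)-u(n))\qquad\text{for all }m,n\ge0.\tag{2.2}$$

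With these matrices fixed, call a sequence $b$ *excessive* on an interval if $b(n+1)\ge P_nb(n)$ whenever $n$ and $n+1$ lie in that interval.

**LEMMA 2.1.** (a) *The sequence $v(n)$ is supported.*

(b) *If $u$ is supported, then so are its positive multiples and its subsequences $u(nJ+r)$.*

(c) *If $u$ is supported and $h$ is an integer, then $u(n+h)-u(n)$ is excessive where it is defined. Nonnegative combinations of excessive sequences are excessive. If $b$ is excessive, then $\min b(n)$ is nondecreasing.*

PROOF. For (a), let the $i$th row of $P_n$ be a subgradient of the finite convex function $x\mapsto Qx_i$ at $v(n)$. It is a probability vector because $Q$ is monotone and commutes with the addition of scalars (cf. [1, corollary 2.2]). For (b), scale or iterate (2.2). For (c), take $m=n+h$ in (2.2) and use the fact that $P_n$ is stochastic. ∎

We record an elementary inequality. Let $\varepsilon\ge0$, and suppose that $x(t+1)-2x(t)+x(t-1)\ge-\varepsilon$ for $|t-n|<k$. Comparing one increment with the neighboring ones gives

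$$\frac{x(n)-x(n-k)}k-k\varepsilon\le x(n+1)-x(n)\le\frac{x(n+k)-x(n)}k+k\varepsilon.\tag{2.3}$$

The next lemma is a one-sided version of the theorem of Stepanov and Teplitskaya [13] that bounded self-contracted curves in finite dimensions have finite length. Their theorem requires a bounded unit ball, which the function $\max$ does not have, so we give a proof. The device of sorting the points into classes, and charging each step to a step within a class, appears in [13, §4].

**LEMMA 2.2.** *Let $x(1),\dots,x(m)\in\mathbb R^N$ and $\eta_1,\dots,\eta_m\ge0$ satisfy*

$$\max(x(c)-x(b))\le\max(x(c)-x(a))+\eta_b\qquad\text{for }a<b<c.$$

*Then*

$$\sum_{b=2}^m\|x(b)-x(b-1)\|\le C\Big(\max_{a,b}\|x(a)-x(b)\|+\sum_b\eta_b\Big).$$

PROOF. Adding $\eta_1+\dots+\eta_b$ to $x(b)$ reduces the assertion to the case in which all $\eta_b$ vanish. Put $z(a)=-x(m+1-a)$ and $\rho(a,b)=[\max(z(b)-z(a))]^+$. Then

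$$\rho(a,b)\le\rho(a,c)\qquad\text{for }a\le b\le c.\tag{2.4}$$

For $A\subseteq\{1,\dots,m\}$ and $S\subseteq\Omega$, define

$$V(A)=\sum\rho(a,b),\qquad U_S(A)=\sum\sum_{i\in S}(z(b)_i-z(a)_i)^+,$$

where the outer sums run over the pairs $a<b$ of consecutive elements of $A$. Let $R(A)$ be the largest $\rho(a,b)$ with $a\le b$ in $A$, and let $R(\emptyset)=0$. Neither $R$ nor $U_S$ increases when elements of $A$ are deleted. We claim that

$$V(A)\le c_k\,(R(A)+U_S(A)),\qquad k=N-|S|,\quad c_k=5^kk!.\tag{2.5}$$

For $k=0$ this is clear. Let $k\ge1$, assume (2.5) for $k-1$, and let $A$ have at least two elements, the least of which is $s$. By (2.4), for $b\in A$,

$$R(A\cap[s,b])=\max_i\Big\{z(b)_i-\min_{a\in A\cap[s,b]}z(a)_i\Big\}.$$

Label each $b>s$ with a maximizing $i$. Let $t$ be the first element whose label is in $S$, or the last element of $A$ if there is none. Put $A'=A\cap[s,t]$, $R'=R(A')$ and $U'=U_S(A')$.

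For $i\notin S$, let $A^i$ consist of the elements strictly between $s$ and $t$ that have label $i$. Since a running minimum is nonincreasing, any $a<b$ in $A^i$ satisfy

$$z(b)_i-z(a)_i\le R(A\cap[s,b])-R(A\cap[s,a]).$$

Hence $U_{\{i\}}(A^i)\le R'$. The induction hypothesis for $S\cup\{i\}$ now gives $V(A^i)\le c_{k-1}(2R'+U')$.

By (2.4), the step of $A'$ that leaves a point of $A^i$ is no larger than the step of $A^i$ that leaves the same point. This accounts for all steps except those leaving $s$ and the last points of the $k$ classes. Therefore

$$V(A')\le(k+1)R'+kc_{k-1}(2R'+U')\le c_k\max\{R',U'\}.$$

If the label of $t$ is in $S$, then $R'\le U'$. Repeat the construction from $t$ until $A$ is exhausted. Every block except possibly the last has $R'\le U'$, and both $V$ and $U_S$ are additive over the blocks. This proves (2.5).

Taking $S=\emptyset$ bounds the upward variation of every component of $z$. The total variation of a component is at most twice its upward variation plus its range. ∎

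## 3. The periodicity structure of nearly linear sequences

Fix a supported sequence $u$ and vectors $\gamma,\beta$. Put

$$y(n)=u(n)-n\gamma-\beta,\qquad w_J(n)=u(n+J)-2u(n)+u(n-J).$$

Given an integer $L\ge1$, define for $n\ge L$

$$\begin{aligned}
b_h(n)&=u(n+h)-u(n)+\frac{|h|}L\,[u(n-L\operatorname{sgn}h)-u(n)],\qquad0<|h|\le L,\\
b_0(n)&=\frac1{2L+1}\sum_{|h|\le L}[u(n+h)-u(n)].
\end{aligned}\tag{3.1}$$

All $w_J$ and $b_h$ are excessive, and they are unchanged when $u$ is replaced by $y$.

We first show that, at most times, one can follow a sequence of states along which finitely many excessive sequences are almost constant. The proof averages over directions, in the manner of the mean width argument of Manselli and Pucci [7].

**LEMMA 3.1.** *Let $a,a_1,\dots,a_k$ $(k\ge1)$ be excessive on a finite interval $I$, with norms at most $B$. Suppose that $\min a(n)\le-\eta<0$ on $I$. Fix an integer $H\ge1$ and $\delta\in(0,1]$. Say that states $i_0,\dots,i_H$ form a* track at $n$ of level $\nu$ *if $[n,n+H]\subseteq I$, $\nu\ge\eta$, and for all $j$ and all $t,t'\in[0,H]$*

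$$a(n+t)_{i_t}\le-\nu/2,\qquad|a_j(n+t)_{i_t}-a_j(n+t')_{i_{t'}}|\le\delta\nu.\tag{3.2}$$

*Then a track exists at all but at most $C'B/(\delta\eta)$ points of $I$, where $C'$ depends only on $N$, $k$ and $H$.*

PROOF. For $\nu=\eta,2\eta,4\eta,\dots$ let $I_\nu=\{n\in I\mid\nu\le-\min a(n)<2\nu\}$. These sets partition $I$, and they are intervals by lemma 2.1. Fix a nonempty $I_\nu$, so that $\nu\le B$. For $\xi\in[0,1]^k$ put

$$F_\xi(n)=\frac{4kB}\nu\,a(n)+\sum_j\xi_ja_j(n),\qquad f_\xi(n)=\min F_\xi(n).$$

On $I_\nu$ the function $f_\xi$ is nondecreasing and lies between $-9kB$ and $-3kB$. Any state $i$ that attains the minimum has $a(n)_i\le-\nu/2$.

Suppose that $[n,n+H]\subseteq I_\nu$ and that there is no track at $n$. Consider the affine functions

$$\xi\mapsto F_\xi(n+t)_i-F_\xi(n+t')_{i'},\qquad i,i'\in\Omega,\quad t,t'\in[0,H].$$

There are at most $Z=N^2(H+1)^2$ of them. Call one *steep* if the coefficient of some $\xi_j$ exceeds $\delta\nu$ in absolute value. A steep function has absolute value below $\delta\nu/(4Z)$ on a set of measure at most $1/(2Z)$. So all steep functions have absolute value at least $\delta\nu/(4Z)$ on a set of measure at least $1/2$.

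For each $\xi$, the minimizing states at times $n,\dots,n+H$ fail to form a track. Hence some difference $f_\xi(n+t)-f_\xi(n+t')$ is the value at $\xi$ of a steep function. By monotonicity,

$$\int[f_\xi(n+H)-f_\xi(n)]\,d\xi\ge\frac{\delta\nu}{8Z}.$$

These integrals, over all $n$ with $[n,n+H]\subseteq I_\nu$, have sum at most $6kBH$. So at most $48kHZB/(\delta\nu)$ of these $n$ have no track. There are at most $H\le HB/\nu$ other points in $I_\nu$. Summing over $\nu$ completes the proof. ∎

**THEOREM 3.2 (FIRST DIFFERENCES).** *Let $L\ge2\ell$ and $T\ge2L$. If $\|y(n)\|\le E$ for $|n-T|\le2L$, then*

$$\|y(T+\ell)-y(T)\|\le CE/L.$$

PROOF. We may assume that $E>0$. Let $a$ be $b_\ell$ or $b_{-\ell}$, and suppose that $\min a(T)\le-C_0E/L$. Apply lemma 3.1 on $[T-L,T]$ to $a$ and the sequences $b_h$, $|h|\le\ell$, with

$$B=4E,\qquad\eta=C_0E/L,\qquad H=N,\qquad\delta=1/(8\ell).$$

If $C_0$ is large enough in terms of $N$, a track exists. Let $\nu$ be its level. It visits some state $i$ at two times $t$ and $t+r$, with $1\le r\le N$.

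Put $e(n)=y(n+r)_i-y(n)_i$. The sum of $e(t+h)$ over $|h|\le L$ telescopes, and its absolute value is at most $2rE$. Applying (3.2) to $b_0$ and to $b_h$ therefore gives

$$|e(t)|\le\delta\nu+\ell E/L,\qquad|e(t+h)-e(t)|\le\delta\nu+4\ell E/L\quad(|h|\le\ell).$$

Since $r$ divides $\ell$, the difference $y(t\pm\ell)_i-y(t)_i$ is, up to sign, a sum of $\ell/r$ of the numbers $e(t+h)$. Hence

$$\nu/2\le|a(t)_i|\le2\ell\delta\nu+7\ell^2E/L=\nu/4+7\ell^2E/L.$$

This contradicts $\nu\ge\eta$ once $C_0>28\ell^2$.

Thus $b_\ell(T)$ and $b_{-\ell}(T)$ are at least $-C_0E/L$. By lemma 2.1, so is $b_{-\ell}(T+\ell)$. Finally, $b_\ell(T)$ and $-b_{-\ell}(T+\ell)$ both differ from $y(T+\ell)-y(T)$ by at most $2\ell E/L$. ∎

The next theorem is the source of the integer $D$. Its proof finds a period $\lambda$ for the large oscillations and a period $s\lambda$ for the small ones. It then counts the states needed to carry both.

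**THEOREM 3.3 (SECOND DIFFERENCES).** *Let $T\ge D$. If $\|y(n)\|\le E$ for $0\le n\le2T$, then*

$$w_D(T)\ge-CE/T^2.$$

PROOF. Put $m_J(n)=[-\min w_J(n)]^+$, which is nonincreasing in $n$. If the assertion is false, then after scaling there is a sequence of counterexamples with $E=1$ and $T^2m_D(T)\to\infty$. The symbols $O$ and $o$ refer to this sequence and are uniform in time. We pass to subsequences when needed.

*Step 1: the scale.* Replace $T$ by a maximizer of $n^2m_D(n)$ on $[D,T]$, and put

$$\mu=m_D(T),\qquad\sigma=\mu T.$$

We still have $T^2\mu\to\infty$, so $1/T=o(\sigma)$. Also $T\to\infty$, because $\mu\le4$. By the choice of $T$,

$$\mu\le m_D(n)\le4\mu\qquad\text{on }[T/2,T].\tag{3.3}$$

Theorem 3.2 gives

$$y(n+\ell)-y(n)=O(1/T)=o(\sigma)\qquad\text{on }[T/4,3T/2].\tag{3.4}$$

*Step 2: the period of the large oscillations.* Divide $[T/2,T]$ into $\ell+1$ intervals of nearly equal length. We may assume that $m_J/\sigma$ has a limit in $[0,\infty]$ at each end point, for every divisor $J$ of $\ell$. For a given $J$, these limits pass from positive to zero across at most one interval. Hence there is an interval $W$ on which every divisor $J$ satisfies either $m_J=o(\sigma)$ or $m_J\ge\kappa\sigma$, with a fixed $\kappa>0$.

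By (3.4), $J=\ell$ is of the first kind. Let $\lambda$ be the least divisor of the first kind. Then

$$m_{\lambda/p}\ge\kappa\sigma\quad\text{on }W,\qquad\text{for every prime }p\text{ dividing }\lambda.\tag{3.5}$$

Apply (2.3) along the residue classes modulo $\lambda$, with $k=\ell/\lambda$. Together with (3.4), this gives

$$y(n+\lambda)-y(n)=o(\sigma)\qquad\text{for }n\in W,\ n\ge\min W+\ell.\tag{3.6}$$

*Step 3: simultaneous tracks.* Let $I$ be the middle third of $W$. Take $L=\lfloor|W|/4\rfloor$ in (3.1), and let $H=(N+1)\ell$. Apply lemma 3.1 on $I$ to the following families.

(i) Take $a=w_D$ and $\eta=\mu$. The other sequences are the $b_h$ with $0<|h|\le D$ and $h$ a multiple of $\lambda$, together with the $b_h/T$ for $1\le h\le\lambda$. By (3.6), we can take $B=o(\sigma)$.

(ii) For each prime $p$ dividing $\lambda$, take $a=w_{\lambda/p}$ and $\eta=\kappa\sigma$. The other sequences are the $b_h$ for $1\le h\le\lambda$. Here we can take $B=4$.

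In each case $B/\eta=o(T)$. So if $\delta\to0$ slowly enough, there is a time $n\in I$ at which all these families have tracks. Fix this $n$. We may assume that the states in the tracks are the same in all the counterexamples. By (3.3), the level of track (i) lies between $\mu$ and $8\mu$. Let $\nu_p\ge\kappa\sigma$ be the level of the track belonging to $p$.

*Step 4: counting states.* For each state $i$, extend $y(n+1)_i,\dots,y(n+\lambda)_i$ to a $\lambda$-periodic function of the offset from $n$, and subtract its mean. Call the result $\Theta_i$. By (3.6),

$$b_h(n+t)_i=\Theta_i(t+h)-\Theta_i(t)+o(\sigma),\qquad0\le t\le H,\quad1\le h\le\lambda.$$

Insert this in (3.2) and average over $h$. This compares $\Theta_{i_t}(t)$ with $\Theta_{i_{t'}}(t')$. Substituting back, we find that each of our tracks satisfies

$$\max_h|\Theta_{i_t}(t+h)-\Theta_{i_{t'}}(t'+h)|=o(\zeta),\tag{3.7}$$

where $\zeta=\sigma$ for track (i), and $\zeta=\nu_p$ for the track belonging to $p$.

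Let $\lambda_p$ be the largest power of $p$ that divides $\lambda$, and put

$$\omega_p(i)=\max_h|\Theta_i(h+\lambda/p)-\Theta_i(h)|.$$

We may assume that each $\omega_p(i)/\sigma$ has a limit in $[0,\infty]$. Let $\Omega_p$ be the set of states for which this limit is positive.

If $\lambda_p$ does not divide $t-t'$, then $\operatorname{g.c.d.}(t-t',\lambda)$ divides $\lambda/p$. In that case $\lambda/p$ is a multiple of $t-t'$ modulo $\lambda$. Repeated use of (3.7) therefore shows that, on each track,

$$i_t=i_{t'}\ \text{ and }\ \lambda_p\nmid t-t'\quad\Longrightarrow\quad\omega_p(i_t)=o(\zeta).\tag{3.8}$$

On the track belonging to $p$, the first inequality of (3.2) gives $\omega_p(i_t)\ge\nu_p/4-o(\sigma)$. So its states lie in $\Omega_p$, and by (3.8) the first $\lambda_p$ of them are distinct. Hence

$$|\Omega_p|\ge\lambda_p.\tag{3.9}$$

From now on, $i_0,\dots,i_H$ denotes track (i). By (3.7), it lies either entirely inside $\Omega_p$ or entirely outside it. Let $\lambda'$ be the product of those $\lambda_p$ for which it lies inside. By (3.8), $i_t=i_{t'}$ implies that $\lambda'$ divides $t-t'$. The sets

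$$S_j=\{i_{j+k\lambda}\mid0\le k\le N\},\qquad0\le j<\lambda',$$

are therefore disjoint. One of them has at most $N/\lambda'$ elements. For this $j$, the pigeonhole principle gives $t$ and $s$ with

$$i_t=i_{t+s\lambda},\qquad1\le s\le|S_j|\le N/\lambda'.$$

If $\lambda_p$ divides $\lambda'$, then $s\lambda_p\le N$. Otherwise $S_j$ is disjoint from $\Omega_p$, and (3.9) gives $s+\lambda_p\le N$. In both cases $s\lambda_p$ divides $D$, by (1.3). Since $s$ also divides $D$, it follows that $s\lambda$ divides $D$.

*Step 5: the contradiction.* Put $R=s\lambda$, $i=i_t$, $n'=n+t$ and $e(m)=y(m+R)_i-y(m)_i$. Let $h$ be a multiple of $\lambda$ with $0<|h|\le D$. Then

$$b_h(n'+R)_i-b_h(n')_i=e(n'+h)-e(n')+\frac{|h|}L\,[e(n'-L\operatorname{sgn}h)-e(n')].$$

The left side is $o(\mu)$ by (3.2). The last term is $o(\sigma/T)=o(\mu)$ by (3.6). Hence $e(n'+h)=e(n')+o(\mu)$. Since $R$ divides $D$,

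$$w_D(n')_i=\sum_{k=0}^{D/R-1}[e(n'+kR)-e(n'-(k+1)R)]=o(\mu).$$

But (3.2) gives $w_D(n')_i\le-\mu/2$. ∎

## 4. Linear approximations to $v(n)$

To use theorem 3.3 when $v(n)-ng^*$ is unbounded, we let the slope $\gamma$ depend on the horizon and take it from a discounted problem. Put

$$\hat Qx=Q(x+v(0))-v(0).$$

For $t=0,1,\dots$ let $\phi(t)$ be the solution of

$$\hat Q(t\phi(t))=(t+1)\phi(t).\tag{4.1}$$

It exists and is unique by the contraction principle. It is the normalized discounted value of $\hat Q$ for the discount factor $t/(t+1)$, and $\phi(0)=v(1)-v(0)$.

**LEMMA 4.1.** (a) *For all $t$, $\min\phi(0)\le\phi(t)\le\max\phi(0)$.*

(b) *If $a<b<c$, then $\max(\phi(b)-\phi(c))\le\max(\phi(a)-\phi(c))$.*

PROOF. Fix $x$ and put $M=\max(t\phi(t)-x)$. Monotonicity gives $(t+1)\phi(t)\le\hat Qx+M$. Multiply by $t$, subtract $(t+1)x$ and take the largest component. This yields

$$\max(t\phi(t)-x)\le\max(t\hat Qx-(t+1)x).\tag{4.2}$$

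With $t=c$ and $x=a\phi(a)$, where $a<c$, we obtain $c\phi(c)\le a\phi(a)+(c-a)\max\phi(a)$. Hence

$$\max\phi(c)\le\max\phi(a).\tag{4.3}$$

This gives the upper bound in (a). The lower bound follows from $(t+1)\phi(t)\ge\phi(0)+t\min\phi(t)$.

For (b), put $\psi=\phi(a)-\phi(c)$ and write $b=\alpha a+(1-\alpha)c$ with $0<\alpha<1$. Take

$$x=\alpha a\phi(a)+(1-\alpha)c\phi(c)=b\phi(c)+\alpha a\psi.$$

Convexity gives $\hat Qx\le(b+1)\phi(c)+\alpha(a+1)\psi$, so that $b\hat Qx-(b+1)x\le\alpha(b-a)\psi$. By (4.2),

$$b(\phi(b)-\phi(c))\le\alpha a\psi+\alpha(b-a)\max\psi\le\alpha b\max\psi.$$

Finally, $\max\psi\ge0$ by (4.3). ∎

Put $\tau_k=\|\phi(k)-\phi(k-1)\|$ and $E(M)=\sum_{k=1}^Mk\tau_k$. Part (a) below is a standard comparison between finite horizon and discounted values (cf. Neyman [8]).

**COROLLARY 4.2.** (a) *For $0\le n\le M$, $\|v(n)-v(0)-n\phi(M)\|\le E(M)$.*

(b) $\sum_{T\ge1}E(2T)/T^2\le C\operatorname{sp}(v(1)-v(0))$.

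PROOF. (a) By (4.1) and nonexpansiveness,

$$\|v(n+1)-v(0)-(n+1)\phi(n)\|\le\|v(n)-v(0)-n\phi(n)\|.$$

Induction gives $\|v(n)-v(0)-n\phi(n)\|\le E(n)$. Moreover, $n\|\phi(n)-\phi(M)\|\le E(M)-E(n)$.

(b) Since $\sum_{T\ge k/2}T^{-2}\le4/k$, the series is at most $4\sum_k\tau_k$. To bound this sum, apply lemma 2.2 to the initial segments of $-\phi$, using lemma 4.1. ∎

## 5. The total variation of $v(n)$

We first prove (1.4) and (1.5), and then show that the lag in (1.4) cannot be improved. From now on, $w_J(n)=v(n+J)-2v(n)+v(n-J)$.

**THEOREM 5.1.** *If $J$ is a multiple of $D$, then for every $v(0)$*

$$\sum_{n\ge J}\|w_J(n)\|\le C\,(J/D)^2\operatorname{sp}(v(1)-v(0)).$$

PROOF. By theorem 3.3 and corollary 4.2 part (a),

$$w_D(T)\ge-CE(2T)/T^2,\qquad T\ge D.$$

By part (b) of that corollary, the negative parts of each component of $w_D$ have sum at most $C\operatorname{sp}(v(1)-v(0))$.

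The partial sums of $w_D(n)_i$ telescope along each residue class modulo $D$. By (2.1), they are at most $D^2\operatorname{sp}(v(1)-v(0))$. This bounds the positive parts as well, and proves the case $J=D$. In general, $w_J$ is a sum of $(J/D)^2$ translates of $w_D$. ∎

In particular, $v((n+1)D)-v(nD)$ converges. With (2.1), this recovers the existence of $g^*=\lim v(n)/n$ in our setting. By nonexpansiveness, neither $g^*$ nor the boundedness of $v(n)-ng^*$ depends on $v(0)$.

**THEOREM 5.2.** *If $E=\sup_n\|v(n)-v(0)-ng^*\|$ is finite, then*

$$\sum_{n\ge0}\|v(n+D)-v(n)-Dg^*\|\le CE.$$

PROOF. Put $y(n)=v(n)-v(0)-ng^*$. Fix $r\in[0,D-1]$ and let $x(n)=y(nD+r)$. It suffices to bound the total variation of $x$ by $CE$.

Dividing (2.2) by $m$ and letting $m\to\infty$ gives $P_ng^*\le g^*$. For $h\ge0$, (2.2) also gives

$$v(n+h+1)-v(n+1)\le P_{n+h}(v(n+h)-v(n)).$$

Together these imply the same inequality with $y$ in place of $v$. Consequently,

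$$\max(x(n+h)-x(n))\ \text{ is nonincreasing in }n.\tag{5.1}$$

For $k\ge0$, let $I_k=[2^k,2^{k+3}]$. Let $\theta_k$ be the diameter of $x(I_k)$, and put $\varepsilon_k=\theta_k+2^{-k}E$. We claim that

$$\|x(n+1)-x(n)\|\le C2^{-k}\varepsilon_k\qquad\text{for }2^{k+1}\le n\le2^{k+2}.\tag{5.2}$$

For $n<16\ell$ this follows from $\|x\|\le E$. For larger $n$, apply theorem 3.2 to the supported sequence $v(nD+r)$, with $L=\lfloor n/8\rfloor$, at $T=n$ and at $T=n-\ell$. It bounds both $\|x(n+\ell)-x(n)\|$ and $\|x(n)-x(n-\ell)\|$ by $C\theta_k/n$. By theorem 3.3, applied to $v$, the second differences of $x$ within distance $\ell$ of $n$ are at least $-CE/n^2$. Now (2.3) gives (5.2).

In view of (5.2), it remains to bound $S_M=\sum_{k\le M}\theta_k$ by $CE$, uniformly in $M$.

Fix an integer $G\ge5$. Call a sequence of times $t_1,\dots,t_m$ *sparse* if $t_j\in I_{k_j}$, where $k_j\le M$ and $k_{j+1}\ge k_j+G$. For such a sequence and $a<b<c$, (5.1) gives

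$$\max(x(t_c)-x(t_b))\le\max(x(t_c)-x(t_a))+\|x(t_c-t_b+t_a)-x(t_c)\|.$$

Since $t_b\le t_c/2$, (5.2) bounds the last term by

$$\eta_{bc}=C2^{k_b-k_c}\sum_{k=k_c-2}^{k_c+1}\varepsilon_k.$$

Put $\eta_b=\sum_{c>b}\eta_{bc}$. Then $\sum_b\eta_b\le C2^{-G}(S_M+E)$, and lemma 2.2 yields

$$\sum_j\|x(t_{j+1})-x(t_j)\|\le C(E+2^{-G}S_M),\tag{5.3}$$

with $C$ independent of $G$ and $M$.

Choose $t'_k,t''_k\in I_k$ at which the diameter $\theta_k$ is attained. Then

$$\theta_k\le\|x(t'_k)-x(2^{k+G})\|+\|x(t''_k)-x(2^{k+G})\|.$$

As $k\le M-G$ runs through one residue class modulo $2G$, the times

$$t'_k,\ 2^{k+G},\ t'_{k+2G},\ 2^{k+3G},\ \dots$$

form a sparse sequence. The same holds with $t''$ in place of $t'$. Apply (5.3) to these $4G$ sequences, and use $\theta_k\le2E$ for $k>M-G$. We obtain

$$S_M\le2GE+4GC(E+2^{-G}S_M).$$

Choosing $G$ so that $4GC2^{-G}\le1/2$ completes the proof. ∎

**THEOREM 5.3.** *If $D$ does not divide $J$, then there are an $N$-state problem and a vector $v(0)$ with $\sum_n\|w_J(n)\|=\infty$. The action sets can be taken compact, with continuous rewards and transition probabilities.*

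PROOF. In both constructions below, unused states are made absorbing with reward zero.

Suppose first that some $r\le N$ does not divide $J$. Take a deterministic cycle of length $r$ with zero rewards, and let $v(0)$ be the indicator of one of its states. Then $\|w_J(n)\|=2$ for all $n\ge J$.

Otherwise there are $r,s\ge2$ with $r+s\le N$ and $rs\nmid J$. Take states $c_j$, with $j$ modulo $r$, and states $e_i$, with $i$ modulo $s$. State $c_j$ moves to $c_{j-1}$ with reward zero.

In state $e_i$, an action is a pair $(j,p)$, with $j$ modulo $r$ and $0\le p\le1$. Its reward is the entropy $-p\log p-(1-p)\log(1-p)$. With probability $p$ the next state is $c_j$. With probability $1-p$ it is $e_{i-1}$ if $j=0$, and $e_i$ if $j\ne0$. The maximization over $p$ is given by

$$\max_{0\le p\le1}\{-p\log p-(1-p)\log(1-p)+p\log X+(1-p)\log Y\}=\log(X+Y).\tag{5.4}$$

Let $v(0)$ equal $\log2$ at $c_0$ and $e_0$, and zero elsewhere. Then $\exp v(n)_{c_j}$ is $2$ if $j\equiv n\pmod r$, and $1$ otherwise. We claim that

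$$\exp v(n)_{e_i}=\begin{cases}2n+2,&i\equiv\lceil n/r\rceil\pmod s,\\ 2n+1,&\text{otherwise.}\end{cases}\tag{5.5}$$

This holds for $n=0$. Assume it for $n$. By (5.4), the choice $j\equiv n$ yields at least $\log(2n+3)$, and every other $j$ yields at most $\log(2n+3)$. So $j\equiv n$ is optimal. It adds $2$ to all the numbers in (5.5), and it advances the distinguished index exactly when $r$ divides $n$. This proves the claim.

The sequence $\lceil n/r\rceil$ modulo $s$ has least period $rs$. Hence its values at $n$ and $n+J$ differ for all $n$ in some residue class modulo $rs$. For such $n\ge J$, at the state distinguished at time $n$,

$$w_J(n)_{e_i}\le\log\frac{(2n+2J+1)(2n-2J+2)}{(2n+2)^2}\le-\frac1{2n+2}.$$

The series therefore diverges. ∎

Theorems 5.1 and 5.3 together give the exact lag.

**THEOREM 5.4 (MAIN RESULT).** *Fix $N,J\ge1$, and consider the $N$-state problems with arbitrary action sets and rewards bounded above. The following statements are equivalent.*

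(I) *$J$ is a multiple of $D$.*

(II) *$\sum_n\|w_J(n)\|<\infty$ for every problem and every $v(0)$.*

(III) *There is a constant $C(N,J)$ such that, for every problem and every $v(0)$,*

$$\sum_n\|w_J(n)\|\le C(N,J)\operatorname{sp}(v(1)-v(0)).$$

(IV) *There is such a constant for the subclass of problems with finite action sets.*

PROOF. Theorem 5.1 shows that (I) implies (III), and (III) implies both (II) and (IV). Theorem 5.3 shows that (II) implies (I).

Finally, suppose that (I) fails, and take the problem of theorem 5.3. Keep only one maximizing action for each state and each of the first $M$ iterations. The resulting finite problem has the same $v(0),\dots,v(M)$. Letting $M\to\infty$ shows that (IV) fails. ∎

We now return to the limit (1.2).

**COROLLARY 5.5.** *Every $N$-state problem with rewards bounded above has a divisor $d^*$ of $\ell$ with the following property. For $J\ge1$ and $r\ge0$, the limit (1.2) exists for all $v(0)$ if and only if $v(n)-ng^*$ is bounded and $d^*$ divides $J$.*

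PROOF. By (2.1), existence of the limit (1.2) implies that $v(n)-ng^*$ is bounded. We may therefore assume boundedness. By theorem 5.2, $v(n)-ng^*$ approaches a $D$-periodic sequence. By theorem 3.2, this limit sequence is also $\ell$-periodic. Let $d^*$ be the least common multiple, over all $v(0)$, of its least period.

If $d^*$ divides $J$, then the limit (1.2) exists. Conversely, suppose that it exists for every final reward vector. Using $v(1),v(2),\dots$ as final reward vectors gives convergence along every residue class modulo $J$. So every limit sequence is $J$-periodic, and $d^*$ divides $J$. ∎

For finite action sets, boundedness is automatic [3], and $d^*$ is the integer that [11] computes from the maximal gain policies. We do not give such a formula for infinite action sets.

REMARK 1. Theorem 3.2 with $\gamma=g^*$ shows that $w_\ell(n)\to0$ in every problem. Thus $\ell$ is the common lag at which the second differences tend to zero, whereas $D$ is the one at which they are summable. The two agree for $N\le5$. For $N=6$ they are $60$ and $360$.

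REMARK 2. Theorem 5.1 needs the convexity of $Q$, and so does not extend to all dynamic programming operators of two-person games. Following Gunawardena and Keane [4], let

$$Qx=(x_1+1,\ x_2,\ x_2+\psi(x_1-x_2)),$$

where $\psi$ is nondecreasing and $1$-Lipschitz. This operator is monotone and commutes with the addition of scalars. From $v(0)=0$ it produces $v(n+1)_3=\psi(n)$. If the slope of $\psi$ is alternately $0$ and $1$ on intervals whose lengths tend to infinity, then there is no $J$ for which $w_J(n)$ tends to zero.
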